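# Approximate Equivalence Is Undecidable for ProbNetKAT with Four Packet Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smolka et al. compute an exact finite representation of history-free Probabilistic NetKAT programs, which gives both their equivalence and the distance between them. As an obstacle to handling histories, they identify finite automata that generate two words asynchronously. We show that with four words, the total variation distance cannot even be approximated. There is a fixed automaton $N$ such that, for every rational $0<\varepsilon<1$, no algorithm separates the automata within distance $\varepsilon$ of $N$ from those at distance $1$. The same holds for the ProbNetKAT programs encoding these automata, which use histories and a single loop whose body performs no multicast. In contrast, known results imply that exact equivalence of these automata is decidable, and that the distance can be approximated for one word. The cases of two and three words remain open.

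## 1 Introduction

A randomized implementation rarely matches its specification exactly. Usually one wants to know whether the two are close: does every event have nearly the same probability under both? The largest discrepancy is the *total variation distance*. For labelled Markov chains it can be computed to any precision [6], and one might expect the same of any finite-state model whose equivalence problem is decidable.

This paper studies the question for Probabilistic NetKAT (ProbNetKAT), a language for modeling randomized networks [2, 3]. Smolka et al. [1] interpret its history-free programs as finite rational stochastic matrices. This decides equivalence. It also gives the distance on packet-set inputs, which is half the largest $\ell_1$-distance between corresponding rows. Part of their motivation is that a representation good enough for equivalence tends to support such quantitative analyses too.

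To explain why packet histories are difficult, they introduce *2-generative automata*. These are finite Markov chains that write two words at varying speeds, and they are encoded in ProbNetKAT with one packet history per word. The definition and the encoding extend directly to $k$ words.

We show that quantitative comparison cannot be carried as far as $k=4$. From an instance of Post's correspondence problem (PCP) and a rational $\varepsilon\in(0,1)$, we build a 4-generative automaton $W$. If the instance has no solution, $W$ is within distance $\varepsilon$ of a fixed automaton $N$. If it has one, the distance is $1$. Exact equivalence of $k$-generative automata is decidable, as a routine consequence of a theorem of Harju and Karhumäki [8]. So on this class, allowing an error turns a decidable problem into an undecidable one.

Earlier undecidability results for ProbNetKAT [5] and for distances between Markov chains [7] concern exact conditions, which an arbitrarily small probability can violate. We need an arbitrarily rare event to move the distance from nearly $0$ to $1$. The usual way to amplify a rare discrepancy is to repeat an experiment on which the two systems otherwise agree exactly. That cannot work here, because it would make exact equivalence undecidable. We instead let $W$ emit a signal forever, but at random positions that the observer does not know. The signal is tuned to lie exactly on the threshold of detectability, and any PCP solution pushes it over.

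**Contributions and outline.** Section 2 explains the idea and Section 3 gives the definitions. Section 4 constructs $W$ and $N$. Section 5 shows that a solution forces distance $1$. Section 6, the main technical part, bounds the distance when there is no solution. Section 7 states the main theorem and its consequences for ProbNetKAT. Section 8 explains why the proof needs four words, and so does not settle the two-word model of [1]. Section 9 discusses related work.

## 2 Overview

This section is informal and is not used in the proofs.

**Hiding a signal.** Suppose an automaton writes random digits modulo 16 on four tapes. In a *checked round* it writes one digit on each tape, so that their sum takes one of two permitted values. Four unrelated digits pass this check with probability $1/8$. Checked rounds come in bursts, and a burst of length $m$ has probability about $4^{-m}$. Between bursts, the automaton randomly pads three of the tapes. After $n$ steps, each of the three offsets is uncertain by about $\sqrt n$.

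**The threshold.** The first burst of length $m$ occurs near time $4^m$. By then there are about $(2^m)^3=8^m$ plausible alignments of the tapes. A wrong alignment passes all $m$ checks with probability $8^{-m}$. Real bursts and accidental ones are therefore about equally common, at every scale. We add *decoys*, which look like bursts but contain no checks, to increase the number of accidents by a factor of about $m^4$. This is enough to hide the signal forever.

**Crossing the threshold.** The two permitted sums come from two tests on a pair of random words, one test for each side of the PCP instance. The automaton runs only one test, chosen by a coin, but the observer can run both. The two sums coincide exactly when the pair encodes a solution, and such a round is passed by accident with probability only $1/16$. If this happens in a fraction $\gamma>0$ of the rounds, accidents become rarer by a factor of about $2^{\gamma m}$. However small $\gamma$ is, this eventually exceeds $m^4$.

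## 3 Background

We write $[\phi]$ for the indicator of $\phi$. The distance between probability measures is $d(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$, where $F$ ranges over measurable events.

### 3.1 Generative automata

**Definition 3.1** (for $k=2$, see [1, §7]). A *$k$-generative automaton* over a finite alphabet $A$ is a tuple $W=(S,s_0,\rho,\tau)$. It has a finite state set $S$, an initial state $s_0$, an output map $\rho:S\to(A\cup\{\text{blank}\})^k$, and rational transition probabilities $\tau(s)(s')$.

A run $s_0,s_1,\dots$ of the Markov chain $\tau$ produces finite or infinite words $X_0,\dots,X_{k-1}$. The word $X_j$ on *tape* $j$ consists of the non-blank $j$-th components of $\rho(s_0),\rho(s_1),\dots$. Let $\mu_W$ be the joint law of the words, on the $\sigma$-algebra generated by the *prefix events* "$u_j$ is a prefix of $X_j$ for all $j$". Put $d(W,W')=d(\mu_W,\mu_{W'})$.

Let $d_n(W,W')$ be the distance when each word is truncated to its first $n$ letters. The events determined by some truncation form a generating algebra, so $d_n$ increases to $d$.

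The next proposition follows from known results and serves as a point of comparison. Appendix A gives the derivation.

**Proposition 3.2.** For $k$-generative automata $W$ and $W'$:

1. $d_n(W,W')$ is a computable rational number.
2. It is decidable whether $d(W,W')=0$.
3. If $k=1$, then $d(W,W')$ can be computed to any given precision.

### 3.2 ProbNetKAT

We recall the semantics from [2, 3]. A packet is a record of finitely many bounded fields. A *history* $\pi::z$ is a nonempty list of packets with head $\pi$. A program $p$ maps each set $a$ of histories to a distribution $[\![p]\!](a)$ on sets of histories.

- A test $f{=}n$ filters the set by head packet, and $f{\leftarrow}n$ updates every head packet. The program $\mathsf{skip}$ does nothing.
- $\mathsf{dup}$ replaces each $\pi::z$ by $\pi::\pi::z$.
- $p;q$ is sequential composition. The program $p\,\&\,q$ runs $p$ and $q$ independently and takes the union of their outputs.
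- A probabilistic choice $\oplus$ selects one branch for the whole input set.
- $p^*$ outputs $\bigcup_n a_n$, where $a_0=a$ and $a_{n+1}$ is drawn from $[\![p]\!](a_n)$.

The distance between programs is $d(p,q)=\sup_a d([\![p]\!](a),[\![q]\!](a))$.

We use a variant of the encoding in [1, Appendix B]. Packets are pairs $(\mathsf{st},\mathsf{id})$. The field $\mathsf{id}$ ranges over $\{0,\dots,k-1\}$. The field $\mathsf{st}$ ranges over the letters, the states of the automata being compared, and a symbol $\bullet$. Let $e_{s,j}$ be $\mathsf{skip}$ if $\rho(s)_j$ is blank, and $\mathsf{st}{\leftarrow}\rho(s)_j;\mathsf{dup}$ otherwise. Define

$$\mathit{step}=\mathop{\&}_{s\in S}\Big(\mathsf{st}{=}s;\ \big(\mathop{\&}_{j<k}\mathsf{id}{=}j;e_{s,j}\big);\ \bigoplus_{s'}\mathsf{st}{\leftarrow}s'\ @\ \tau(s)(s')\Big),$$

$$p_W=\mathsf{st}{\leftarrow}s_0;\ \mathit{step}^*;\ \mathsf{st}{\leftarrow}\bullet .$$

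Every union in $\mathit{step}$ is a case distinction, so the loop body performs no multicast.

**Lemma 3.3.** $d(p_W,p_{W'})=d(W,W')$.

*Proof.* After each iteration all current histories carry the same state, and this state follows the chain $\tau$. Each iteration logs at most one letter per history. Hence the output on input $a$ is

$$F_a(X)=\{(\bullet,j)::(w_m,j)::\cdots::(w_1,j)::z\ \mid\ \pi::z\in a,\ \pi.\mathsf{id}=j,\ w_1\cdots w_m\text{ a prefix of }X_j\},$$

where $X$ has law $\mu_W$. The map $F_a$ is measurable and does not depend on $W$, which gives $\le$. For $a=\{(\bullet,j):j<k\}$, every prefix event is the preimage under $F_a$ of a measurable event. The same then holds for every event, which gives $\ge$. ∎

## 4 The Construction

A PCP instance consists of words $g_1,h_1,\dots,g_K,h_K$ over $\{\mathtt a,\mathtt b\}$. It is *solvable* if $g_{i_1}\cdots g_{i_n}=h_{i_1}\cdots h_{i_n}$ for some nonempty index sequence. Solvability is undecidable [10]. For $f\in\{g,h\}$, let

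$$R_f=\{(\mathtt a^{i_1}\mathtt b\cdots\mathtt a^{i_n}\mathtt b,\ f_{i_1}\cdots f_{i_n}) : n\ge1,\ 1\le i_1,\dots,i_n\le K\}.$$

The instance is solvable if and only if $R_g\cap R_h\ne\emptyset$. Fix an instance and a rational $0<\eta\le 1/270$.

### 4.1 Cells and rounds

The alphabet is $A=\{\mathtt a,\mathtt b,\#\}\cup\mathbb Z_{16}$. A *cell* is a word $ux$ with *label* $u\in\{\mathtt a,\mathtt b\}^*$ and *digit* $x\in\mathbb Z_{16}$. A *fresh* cell is obtained by drawing uniform letters from $A\setminus\{\#\}$ until a digit appears. Its digit is uniform and independent of its label, and every label has positive probability. Define

$$s_g(u,v)=\begin{cases}0&(u,v)\in R_g\\1&\text{otherwise,}\end{cases}\qquad s_h(u,v)=\begin{cases}0&(u,v)\in R_h\\2&\text{otherwise.}\end{cases}$$

These two values agree exactly on $R_g\cap R_h$.

A *round* writes one cell $c_j=u_jx_j$ on each of the tapes $j=0,1,2,3$.

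- In a *plain* round, the four cells are fresh and independent.
- In a *checked* round, a fair coin selects $f\in\{g,h\}$. The four labels and the digits $x_1,x_2,x_3$ are drawn as in a plain round. The digit $x_0$ is chosen so that $x_0+x_1+x_2+x_3=s_f(u_0,u_1)$.

The density of a checked round with respect to a plain round is

$$\lambda(c_0,c_1,c_2,c_3)=8\,\Big[\sum_j x_j=s_g(u_0,u_1)\Big]+8\,\Big[\sum_j x_j=s_h(u_0,u_1)\Big].\tag{1}$$

**Lemma 4.1.** A checked round can be carried out with finitely many states, computable from the instance.

*Proof.* Each label is produced by its own sequence of independent draws. The outcomes are $\mathtt a$, $\mathtt b$ and *stop*, with probabilities $1/18$, $1/18$ and $16/18$. Interleaving these sequences adaptively does not change the law of the labels.

Having chosen $f$, the automaton draws on tape 0 until it has seen a block $\mathtt a^i\mathtt b$ with $1\le i\le K$. It then draws on tape 1, comparing the next $|f_i|$ outcomes with $f_i$, and repeats. If tape 0 stops directly after a successful comparison, then $(u_0,u_1)\in R_f$ exactly when the next draw on tape 1 is *stop*. A mismatch, a malformed block, or any other stop shows that $(u_0,u_1)\notin R_f$. The automaton remembers the verdict, completes the unfinished labels, and writes the four digits. ∎

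### 4.2 Segments

Call a number *geometric* if it equals $m\ge0$ with probability $\frac34 4^{-m}$. The automaton $W$ produces independent *segments* $i=1,2,\dots$ as follows.

1. Independently for $j=1,2,3$, with probability $1/2$, write a fresh *padding* cell on tape $j$.
2. Make the segment *active* with probability $\eta/2$, *idle* with probability $(1-\eta)/2$, and a *decoy* with probability $1/2$.
3. Perform $\ell_i$ rounds. For an active or idle segment, $\ell_i$ is geometric. For a decoy, it is a sum of five independent geometric numbers. The rounds are checked if the segment is active, and plain otherwise.
4. Write $\#$ on tape 0.

A geometric number of rounds is a loop that continues with probability $1/4$, so $W$ is a 4-generative automaton. Let $N$ be the automaton defined in the same way with $\eta=0$. It has no checked rounds and does not depend on the instance. Write $\mu=\mu_W$ and $\nu=\mu_N$.

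In both automata the segment lengths are independent, with law

$$\varphi(m)=\tfrac38\,4^{-m}\Big(1+(\tfrac34)^4\tbinom{m+4}{4}\Big).\tag{2}$$

In $W$, a segment is active and of length $m$ with probability $\frac38\eta4^{-m}$. Let $\psi(m)$ be the probability that a segment is active given that its length is $m$. For $m\ge1$,

$$\psi(m)=\frac{\eta}{1+(\frac34)^4\binom{m+4}4}\le 76\,\eta\,m^{-4}\le m^{-4}.\tag{3}$$

### 4.3 Schedules

Let $C^j_r$ be the $r$-th cell on tape $j$. Almost surely every tape receives infinitely many cells. The four words and the pair $(\ell,C)$ then determine each other, and we identify them.

Let $\alpha_i$ indicate that segment $i$ is active. Let $D_i\in\mathbb N^3$ count the padding cells written on tapes $1,2,3$ in segments $1,\dots,i$, with $D_0=0$. The *schedule* is $\sigma=(\ell_i,\alpha_i,D_i)_{i\ge1}$. The pairs $(\ell_i,\alpha_i)$ are independent and identically distributed. The sequence $D$ is independent of them, and is a random walk with steps uniform on $\{0,1\}^3$.

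Number the rounds consecutively across segments, and let $J_i$ be the set of rounds in segment $i$. It depends only on $\ell$. For $x\in\mathbb N^3$ put

$$\Lambda_i(x)=\prod_{r\in J_i}\lambda\big(C^0_r,\ C^1_{r+x_1},\ C^2_{r+x_2},\ C^3_{r+x_3}\big).$$

This is a function of the output. For $x=D_i$, the factor indexed by $r$ involves exactly the cells written in round $r$.

Let $\mathbb P_0$ be the law under which all cells are fresh and independent, and let $\mathbb E_0$ be its expectation.

**Lemma 4.2.** Under $\nu$, the array $C$ has law $\mathbb P_0$ and is independent of $\ell$. In particular, the four words are independent. Any three of the words have the same joint law under $\mu$ and $\nu$.

*Proof.* In $N$, the array has law $\mathbb P_0$ given any schedule. In a checked round, any three of the four cells are fresh and independent. So in $W$, the cells on any three tapes are fresh and independent given any schedule. Finally, $\ell$ has the same law in both automata. ∎

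## 5 Solvable Instances

**Proposition 5.1.** If the instance is solvable, then $d(W,N)=1$.

*Proof.* Let $\gamma>0$ be the probability that two independent fresh labels form a pair in $R_g\cap R_h$. Fix $m\ge1$, put $n=m4^m$, and let

$$B_i=\{x\in\mathbb N^3: |x_j-i/2|\le m2^m\text{ for }j=1,2,3\}.$$

Then $|B_i|\le 27m^38^m$. Let $T_m$ be the event that some $i\le n$ and $x\in B_i$ satisfy

$$\ell_i=m\quad\text{and}\quad\Lambda_i(x)\ge 8^m2^{\gamma m/2}.$$

Under $\nu$, given $\ell$, each $\Lambda_i(x)$ is a product of independent factors of mean 1. Markov's inequality, a union bound and (2) give

$$\nu(T_m)\le n\,\varphi(m)\cdot27m^38^m\cdot8^{-m}2^{-\gamma m/2}=O(m^82^{-\gamma m/2}).$$

Now run $W$, and let $I$ be the first active segment of length $m$. The event $T_m$ holds with $i=I$ and $x=D_I$ unless one of the following occurs.

- $I>n$. This has probability $(1-\frac38\eta4^{-m})^n\le e^{-3\eta m/8}$.
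- $I\le n$ and $D_I\notin B_I$. The walk $D$ is independent of $I$. For $i\le n$, each coordinate of $D_i$ has mean $i/2$ and variance at most $n/4$. By Chebyshev's inequality the probability is at most $3/(4m)$.
- $\Lambda_I(D_I)<8^m2^{\gamma m/2}$. Given the schedule, segment $I$ consists of $m$ independent checked rounds. By (1), each contributes a factor 16 with probability $\gamma$, and a factor 8 otherwise. So $\Lambda_I(D_I)=8^m2^V$, where $V$ is binomial with parameters $m$ and $\gamma$. By Chebyshev's inequality the probability is at most $4/(\gamma m)$.

Thus $\mu(T_m)\to1$ and $\nu(T_m)\to0$. ∎

## 6 Unsolvable Instances

Assume throughout this section that $R_g\cap R_h=\emptyset$. We must now control every possible test, so we bound the likelihood ratio.

### 6.1 The likelihood ratio

Modify $W$ by making all rounds after segment $n$ plain, and let $\mu_n$ be the law of the output. Given the schedule $\sigma$, the array $C$ has density

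$$L_\sigma=\prod_{i\le n,\ \alpha_i=1}\Lambda_i(D_i)$$

with respect to $\mathbb P_0$. The lengths have the same law under $\mu_n$ and $\nu$. By Lemma 4.2, the density of $\mu_n$ with respect to $\nu$ is therefore

$$Z_n(\ell,C)=\mathbb E'[L_{\sigma'}(C)].\tag{4}$$

Here $\mathbb E'$ averages over a second schedule $\sigma'=(\ell_i,\alpha'_i,D'_i)_i$ with the same lengths. The $\alpha_i'$ are independent with means $\psi(\ell_i)$, and $D'$ is an independent copy of the walk.

A *position* is a tuple $e=(e_0,e_1,e_2,e_3)$ of positive integers. Write $\lambda_e=\lambda(C^0_{e_0},\dots,C^3_{e_3})$. A *chain* is a finite set of positions that can be listed with all four coordinates strictly increasing. Each $L_\sigma$ is the product of $\lambda_e$ over a chain. Two chains may share many cells, but only their common positions matter.

**Lemma 6.1 (Overlap).** For chains $E$ and $E'$,

$$\mathbb E_0\Big[\prod_{e\in E}\lambda_e\prod_{e\in E'}\lambda_e\Big]=8^{|E\cap E'|}.$$

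*Proof.* Condition on all labels. Since $s_g$ and $s_h$ never agree, $\lambda_e$ takes only the values 0 and 8. Averaging over any one of its four digits, with the others fixed, turns $\lambda_e$ into 1 and $\lambda_e^2$ into 8.

We use induction on $|E|+|E'|$. The claim is trivial if both chains are empty. If they have the same last position $e$, its cells occur in no other position. Averaging over one of its digits gives a factor 8 and removes $e$ from both chains.

Otherwise one chain, say $E$, has a last position $e$ with some coordinate $e_j$ larger than the $j$-th coordinate of every position in $E'$. Then $e\notin E'$, and the digit of $C^j_{e_j}$ occurs only in $\lambda_e$. Averaging over it gives a factor 1 and removes $e$ from $E$. ∎

Define the *level* of segment $i$ to be $v_i=\alpha_i\ell_i$. The levels are independent and identically distributed, and

$$\mathbb P(v_i=m)\le\tfrac12\eta\,4^{-m}\qquad(m\ge1).\tag{5}$$

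Put $w(0)=0$ and $w(m)=m^{-4}8^m$ for $m\ge1$. Define

$$Y_n=\sum_{t\ge0}\ \sum_{0=i_0<i_1<\dots<i_t\le n}\ \prod_{l=1}^t\frac{w(v_{i_l})}{(i_l-i_{l-1})^{3/2}},$$

where the term $t=0$ equals 1.

**Lemma 6.2.** In the process defining $\mu_n$, we have $\mathbb E[Z_n\mid\sigma]\le Y_n$.

*Proof.* By (4), $\mathbb E[Z_n\mid\sigma]=\mathbb E'\,\mathbb E_0[L_\sigma L_{\sigma'}]$. The two schedules have the same lengths, so coordinate 0 of a position determines the same segment in both. Segment $i\le n$ thus contributes $\ell_i$ common positions if $\alpha_i=\alpha_i'=1$ and $D_i=D_i'$, and none otherwise. Apply Lemma 6.1, average over $\alpha'$, and use (3):

$$\mathbb E[Z_n\mid\sigma]=\mathbb E'\prod_{i\le n}\Big(1+\alpha_i\psi(\ell_i)(8^{\ell_i}-1)[D_i'=D_i]\Big)\le\mathbb E'\prod_{i\le n}\big(1+w(v_i)[D'_i=D_i]\big).$$

A sum of $s\ge1$ fair bits takes any given value with probability at most $s^{-1/2}$. The walk $D'$ has independent increments and three independent coordinates. So it agrees with $D$ at given times $i_1<\dots<i_t$ with probability at most $\prod_l(i_l-i_{l-1})^{-3/2}$. Expanding the product gives the claim. ∎

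### 6.2 The critical moment

We bound a fractional moment of $Y_n$. A termwise estimate with a single exponent $\theta$ fails: $\mathbb E\,w(v_i)^\theta$ is finite only for $\theta\le2/3$, while $\sum_s s^{-3\theta/2}$ is finite only for $\theta>2/3$. We therefore admit the levels one at a time, with exponents decreasing to $2/3$. For $U\ge0$ write $\|U\|_\theta=(\mathbb E\,U^\theta)^{1/\theta}$, which is nondecreasing in $\theta>0$.

**Lemma 6.3 (Critical Moment).** For all $n$, $\ \|Y_n\|_{2/3}\le(1-135\eta)^{-1}$.

*Proof.* For $0\le i<j$ and $m\ge0$, let

$$G_m(i,j)=\sum\ \prod_{l=1}^{t}w(v_{i_l})\prod_{l=1}^{t+1}(i_l-i_{l-1})^{-3/2}.$$

The sum is over all sequences $i=i_0<i_1<\dots<i_{t+1}=j$ with $t\ge0$ whose interior points have levels in $\{1,\dots,m\}$. The variable $G_m(i,j)$ depends only on the levels strictly between $i$ and $j$, and its law depends only on $m$ and $j-i$. Put

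$$\theta_0=1,\qquad\theta_m=\frac23+\frac1{3m}\quad(m\ge1),\qquad M_m=\prod_{l=1}^m(1-36\eta\,l^{-5/3})^{-3/2}.$$

Since $(1-x)^{3/2}\ge1-\frac32x$ and $\sum_l l^{-5/3}\le\frac52$, we have

$$1\le M_m\le(1-135\eta)^{-1}\le2.\tag{6}$$

We prove by induction on $m$ that

$$\|G_m(0,s)\|_{\theta_m}\le M_m\,s^{-3/2}\qquad\text{for all }s\ge1.\tag{7}$$

For $m=0$ this holds because $G_0(0,s)=s^{-3/2}$.

Let $m\ge1$. Write $\theta=\theta_m\le1$ and $\beta=\frac32\theta=1+\frac1{2m}$, and put $\Gamma=M_{m-1}^\theta\le2$. Since $\theta\le\theta_{m-1}$, the induction hypothesis gives $\mathbb E\,G_{m-1}(0,s)^\theta\le\Gamma s^{-\beta}$. Splitting a sequence at its first interior point of level $m$ yields

$$G_m(0,s)=G_{m-1}(0,s)+\sum_{0<j<s}G_{m-1}(0,j)\cdot w(m)[v_j=m]\cdot G_m(j,s).$$

The three factors in each summand are independent. By (5) and the identity $8^{m\theta}=2\cdot4^m$, the middle factor has $\theta$-th moment

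$$\mathbb P(v_j=m)\,w(m)^\theta\le\eta\,m^{-4\theta}\le\eta\,m^{-8/3}.$$

Let $y_s=\mathbb E\,G_m(0,s)^\theta$. The map $x\mapsto x^\theta$ is subadditive, so

$$y_s\le\Gamma s^{-\beta}+2\eta\,m^{-8/3}\sum_{0<j<s}j^{-\beta}y_{s-j}.\tag{8}$$

One of $j$ and $s-j$ is at least $s/2$. Also $\beta\le\frac32$ and $\sum_j j^{-\beta}\le1+2m$. Hence

$$\sum_{0<j<s}j^{-\beta}(s-j)^{-\beta}\le2^{1+\beta}(1+2m)\,s^{-\beta}\le18\,m\,s^{-\beta}.\tag{9}$$

Put $\Gamma'=\Gamma/(1-36\eta m^{-5/3})$. If $y_j\le\Gamma'j^{-\beta}$ for all $1\le j<s$, then (8) and (9) give

$$y_s\le(\Gamma+36\eta\,m^{-5/3}\Gamma')\,s^{-\beta}=\Gamma's^{-\beta}.$$

By induction on $s$, this bound holds for every $s$. Since $1/\theta\le3/2$, we have $(\Gamma')^{1/\theta}\le M_m$, which proves (7).

Finally, append the endpoint $n+1$ to each sequence in the definition of $Y_n$. The new gap is at most $n+1$, so

$$Y_n\le(n+1)^{3/2}\sup_mG_m(0,n+1).$$

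The variables $G_m$ increase with $m$, and $\theta_m\ge2/3$. The lemma follows from (6), (7) and monotone convergence. ∎

**Proposition 6.4.** If the instance is unsolvable, then $d(W,N)\le\sqrt{135\eta}$.

*Proof.* Take expectations in the process defining $\mu_n$. Jensen's inequality and Lemmas 6.2 and 6.3 bound the relative entropy:

$$\mathrm{KL}(\mu_n\|\nu)=\mathbb E\ln Z_n\le\mathbb E\ln Y_n\le\ln\|Y_n\|_{2/3}\le-\ln(1-135\eta)\le270\eta.$$

Pinsker's inequality $d\le\sqrt{\mathrm{KL}/2}$ gives $d(\mu_n,\nu)\le\sqrt{135\eta}$.

The processes defining $\mu$ and $\mu_n$ can be coupled to agree through segment $n$. The number of letters written on each tape by then tends to infinity almost surely. So $\mu_n(F)\to\mu(F)$ for every event $F$ determined by a truncation. The bound therefore holds for every $d_r(W,N)$, and hence for $d(W,N)$. ∎

## 7 Undecidability

**Theorem 7.1 (Gap).** There is a fixed 4-generative automaton $N$, whose four words are independent, with the following property. From a PCP instance and a rational $0<\varepsilon<1$, one can compute a 4-generative automaton $W$ over the same alphabet such that:

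1. If the instance is unsolvable, then $d(W,N)\le\varepsilon$.
2. If the instance is solvable, then $d(W,N)=1$.
3. In both cases, any three of the words have the same joint law under $W$ and $N$.

*Proof.* Take $\eta=\varepsilon^2/270$. Apply Proposition 6.4, Proposition 5.1 and Lemma 4.2. ∎

**Corollary 7.2.** Fix a rational $0<\varepsilon<1$. Let $q$ be the fixed ProbNetKAT program $p_N$, and let $W$ range over 4-generative automata.

1. No algorithm separates the programs $p_W$ with $d(p_W,q)\le\varepsilon$ from those with $d(p_W,q)=1$.
2. For no $\delta<1/2$ can $d(p_W,q)$ be computed to within additive error $\delta$.
3. There is no total computable function $n(W)$ such that $d(W,N)=1$ implies $d_{n(W)}(W,N)>\varepsilon$.

*Proof.* Part 1 combines Theorem 7.1 with Lemma 3.3. Part 2 follows from part 1 applied to a rational $\varepsilon<1-2\delta$. Given a function as in part 3, we could compute $d_{n(W)}(W,N)$ by Proposition 3.2. Comparing it with $\varepsilon$ would decide PCP. ∎

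Part 3 limits the natural way to reuse the history-free procedure of [1], which is to copy a bounded part of each history into extra header fields. No computable bound says how much must be copied to see a difference larger than $\varepsilon$, even between programs that can be told apart almost surely.

The gap in Theorem 7.1 is as wide as possible. The distance never exceeds 1, and by Proposition 3.2(2), $\varepsilon$ cannot be replaced by 0. The degree of undecidability is also exact. The condition $d(W,N)>\varepsilon$ is semidecidable by Proposition 3.2(1), so it is $\Sigma^0_1$-complete.

## 8 Fewer Than Four Words: Obstacles and Challenges

The distance is approximable for $k=1$. It is not approximable for any $k\ge4$, since extra tapes can be left blank. We do not know the answer for $k=2$ or $k=3$.

With $k$ tapes the hidden offset is a random walk in dimension $k-1$, and the exponent $3/2$ in Lemma 6.2 becomes $(k-1)/2$. The proof of Lemma 6.3 needs some $\theta\le1$ with $\theta(k-1)/2>1$, which forces $k\ge4$. This is the familiar boundary between recurrent and transient walks.

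The analogous model in statistical physics has no phase in which the path stays hidden when the dimension is one or two [15]. This suggests, but does not prove, that a lower bound for fewer words would need a different mechanism.

## 9 Related Work

Generative automata and their encoding in ProbNetKAT are due to Smolka et al. [1]; see also [4]. Kahn [5] proved that several properties of ProbNetKAT programs are undecidable, including emptiness of the intersection of supports, certain bounds on probabilities, and program comparisons. He also uses PCP, and the relations $R_g$ and $R_h$ are its classical encoding as an intersection problem. What is new here is the conversion of an arbitrarily small overlap into a gap between $\varepsilon$ and 1.

Chen and Kiefer [6] approximate the total variation distance of labelled Markov chains on infinite words, and decide in polynomial time whether it equals 1. Theorem 7.1 shows that neither problem has an algorithm for four words. Kiefer [7] showed that strict comparison of the distance with a threshold is undecidable for chains on finite words, where approximation remains possible. Gap undecidability is known for the value of a probabilistic acceptor [11], which is a supremum over input words. Our automata have no input.

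The probabilistic ideas come from directed polymers in a random environment. The ratio $Z_n$ resembles a polymer partition function, and Proposition 6.4 corresponds to the *weak disorder* phase found in dimension at least three by Imbrie and Spencer [12] and Bolthausen [13]. Detecting a hidden random path has been studied as a statistical problem in [16, 17]. Conditioning on the planted path, as in Lemma 6.2, is Birkner's size-biasing method [14], and fractional moments are a standard tool in that field.

Viveros [18] showed that for independent heavy-tailed weights the critical tail exponent in dimension $d$ is $1+2/d$. He also showed that a pure power tail at this exponent gives strong disorder. Our balance between $4^{-m}$ and $8^m$ corresponds to this exponent for $d=3$, and the decoys provide a logarithmic correction on the weak side. A logarithmically corrected moment condition at the same exponent appears for the stochastic heat equation with Lévy noise [19]. Our weights are not independent, since different alignments share cells, and our proofs do not rely on these results.

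## 10 Conclusion

For history-free ProbNetKAT, one finite representation answers both exact and approximate questions about equivalence. With four packet histories, the two questions separate. On the programs encoding 4-generative automata, exact equivalence is decidable, while the distance to one fixed specification admits no nontrivial approximation. The main remaining problem is whether the distance can be approximated for two or three words.

## References

1. S. Smolka, P. Kumar, N. Foster, J. Hsu, D. Kahn, D. Kozen, A. Silva. Probabilistic program equivalence for NetKAT. arXiv:1707.02772.
2. N. Foster, D. Kozen, K. Mamouras, M. Reitblatt, A. Silva. Probabilistic NetKAT. ESOP 2016.
3. S. Smolka, P. Kumar, N. Foster, D. Kozen, A. Silva. Cantor meets Scott: semantic foundations for probabilistic networks. POPL 2017.
4. S. Smolka et al. Scalable verification of probabilistic networks. PLDI 2019.
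5. D. M. Kahn. Undecidable problems for probabilistic network programming. MFCS 2017.
6. T. Chen, S. Kiefer. On the total variation distance of labelled Markov chains. CSL-LICS 2014.
7. S. Kiefer. On computing the total variation distance of hidden Markov models. ICALP 2018.
8. T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theoret. Comput. Sci.* 78, 1991.
9. J. Worrell. Revisiting the equivalence problem for finite multitape automata. ICALP 2013.
10. E. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 1946.
11. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
12. J. Imbrie, T. Spencer. Diffusion of directed polymers in a random environment. *J. Stat. Phys.* 52, 1988.
13. E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123, 1989.
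14. M. Birkner. A condition for weak disorder for directed polymers in random environment. *Electron. Commun. Probab.* 9, 2004.
15. F. Comets, T. Shiga, N. Yoshida. Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9, 2003.
16. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.
17. N. Berger, Y. Peres. Detecting the trail of a random walker in a random scenery. *Electron. J. Probab.* 18, 2013.
18. R. Viveros. Directed polymer in γ-stable random environments. arXiv:1903.05058.
19. Q. Berger, C. Chong, H. Lacoin. The stochastic heat equation with multiplicative Lévy noise: existence, moments, and intermittency. *Comm. Math. Phys.*, 2023.

## A Omitted Proofs

*Proof of Proposition 3.2.* By splitting states, assume that each state writes at most one letter in total. Let $J$ be a nonempty set of tapes. Let $P_J(s,j,c,s')$ be the probability that, in a run from $s$, the first letter written on a tape in $J$ exists, is the letter $c$ on tape $j$, and is followed by a move to $s'$. This is an absorption probability of a finite Markov chain, so it is a computable rational.

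Form a weighted $k$-tape acceptor with states $(s,J)$. Every $(s_0,J)$ is initial and every $(s,\emptyset)$ is final. For $j\in J$, it has transitions from $(s,J)$ to both $(s',J)$ and $(s',J\setminus\{j\})$. Each reads $c$ on tape $j$ and has weight $P_J(s,j,c,s')$.

In an accepting run on $(u_0,\dots,u_{k-1})$, the set $J$ is always the set of tapes with unread input. The accepting runs therefore partition the corresponding prefix event, according to the order in which its letters are written and the states that follow them. Their total weight is the probability of that event.

1. The law of the truncated words is obtained from finitely many prefix probabilities by inclusion and exclusion.

2. The prefix events, together with the empty set, are closed under intersection, so they determine the law. Multiply all weights in both acceptors by a common denominator. On each input this scales both values by the same factor, and integer weights can be replaced by multiple runs. It is decidable whether two multitape automata have the same number of accepting runs on every input [8]; see also [9, Theorem 2].

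3. For $k=1$, the numbers $P_{\{0\}}$ define a labelled Markov chain, once the missing probability is sent to a sink that repeats a new letter. This preserves distances. The total variation distance of labelled Markov chains can be computed to any given precision [6, Corollary 8]. ∎
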